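# Unassigned Samples at Local Minimizers of Riemannian Penalty Models for K-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

K-means clustering of $n$ samples into $K$ groups can be written as a sparsity-constrained problem on a compact manifold. Xu, Jiang, Zhang, Liu, and So recently showed that a difference-of-convex (DC) penalty preserves its global minimizers. In this paper, we study how far this exactness extends to local minimizers, measured by the number of samples left unassigned. For $K\ge3$ and $n\ge K+4$, we construct data for which their model has, for every penalty parameter, a strict local minimizer with $2\lfloor (n-K)/4\rfloor$ unassigned samples. We then propose another DC penalty. Above an explicit threshold, it is globally exact and all its local minimizers have fewer than $K(K+1)/2$ unassigned samples, regardless of $n$. This order is optimal within a class that contains both DC penalties and the usual separable sparsity penalties. Specifically, for large $K$ and $n\ge K^2$, a single point with $K^2/6-\mathcal O(K)$ unassigned samples is a strict local minimizer for every penalty in the class, every dataset, and all sufficiently large penalty parameters.

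## 1. Introduction

K-means asks for a partition of the data that minimizes the within-cluster sum of squares. The problem is NP-hard, and one line of research approaches it through continuous optimization. A partition is encoded by an $n\times K$ matrix with one nonzero entry per row, whose columns are orthonormal and span a space containing the all-ones vector. The last two conditions define a manifold, and the first is enforced by a penalty.

The work [1] penalized negative entries quadratically, and the work [2] used the $\ell_1$ norm. More recently, the work [3] adopted the largest-$n$ DC penalty of [4] and obtained a model with the same global minimizers as K-means for all large penalty parameters. These models are solved by local methods, however, and global exactness does not tell us whether a local minimizer represents a clustering.

Exactness at local minimizers is known in related settings. The work [5, Theorem 3.7] proved it for the same DC penalty on the sphere and left other manifolds open. The work [6] obtained it for a clustering model that retains nonnegativity and penalizes orthogonality. For penalties on negative entries that retain the manifold, global exactness was studied in [7, 8], and the work [9] examined how sparsity patterns intersect the Stiefel manifold. To our knowledge, these results give neither upper nor lower bounds on the number of samples left unassigned by a local minimizer on the K-means manifold.

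*We show that the penalty of [3] can leave about half of the samples unassigned when $n\gg K\ge3$, whatever the penalty parameter, whereas a different DC penalty with a large parameter leaves fewer than $K(K+1)/2$.* We also prove an approximate version of the latter bound for the $\ell_1$ model of [2]. Finally, *a construction from block designs shows that, for $n\ge K^2$, our bound is asymptotically optimal up to a factor of three within a broad class of penalties.*

## 2. K-Means and Its Riemannian Penalty Models

In this section, we fix the formulation and introduce the penalties to be compared.

### 2.1 K-Means Formulation

Let $A=[a_1,\ldots,a_n]^\top\in\mathbb R^{n\times d}$ and $n\ge K\ge2$. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the Euclidean (Frobenius), spectral, and entrywise $\ell_1$ norms, and $\|\cdot\|_0$ for the number of nonzero entries. Define

$$
f_{\rm km}(X)=-\|A^\top X\|^2,\qquad
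\mathcal F=\{X\in\mathbb R^{n\times K}\mid X^\top X=I_K,\ XX^\top\mathbf 1_n=\mathbf 1_n\}.
$$

No matrix in $\mathcal F$ has a zero row.

**Definition 1.** Sample $i$ is *unassigned* at $X\in\mathcal F$ if row $i$ of $X$ has at least two nonzero entries. The number of unassigned samples is denoted by $\nu(X)$.

Up to column signs, the set $\mathcal X=\{X\in\mathcal F\mid\nu(X)=0\}$ consists of the normalized indicator matrices of partitions into $K$ nonempty clusters. K-means is the problem of minimizing $f_{\rm km}$ over $\mathcal X$ [2].

Throughout, $x_j$ is the $j$-th column of $X$ and $u=X^\top\mathbf 1_n$. Thus $Xu=\mathbf 1_n$ and $\|u\|=\sqrt n$. Every row $i$ has an index $j$ with $X_{ij}u_j\ge1/K\ge1/n$, and this index satisfies

$$
|u_j|\ge n^{-1},\qquad |X_{ij}|\ge n^{-3/2}. \tag{1}
$$

For $X,Y\in\mathcal F$, $\Delta=Y-X$, and any fixed symmetric $S$, the identity $Y^\top Y=X^\top X$ gives

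$$
\langle XS,\Delta\rangle=-\tfrac12\langle S,\Delta^\top\Delta\rangle=\mathcal O(\|\Delta\|^2). \tag{2}
$$

When $X$ is fixed, $Y_{\rm off}$ denotes the matrix that agrees with $Y$ where $X$ is zero and vanishes elsewhere.

### 2.2 Penalty Models

For a penalty $p$ and a parameter $\tau>0$, we consider

$$
\min_{X\in\mathcal F}\ f_{\rm km}(X)+\tau p(X). \tag{3}
$$

The work [3] uses $r_{\rm DC}(X)=\|X\|_1-\|X\|_{[n]}$, where $\|X\|_{[n]}$ sums the $n$ largest absolute entries. Its threshold for global exactness is $8K^2\sqrt n\|A\|_2^2$.

Our penalty starts from the sign residual

$$
r_{\rm sg}(X)=\|X\|_1-\|X^\top\mathbf 1_n\|_1\ge0,
$$

a sign-invariant form of the negative-part penalty in [7, 8]. It vanishes exactly when no column has entries of both signs. On $\mathcal F$, orthogonality makes this equivalent to $X\in\mathcal X$. We add a small multiple of the minimax concave penalty (MCP) [10]. Set

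$$
\varepsilon=\frac1{4n^{7/2}},\qquad \eta=\frac1{8n^4},\qquad
\mu(t)=\begin{cases}t-t^2/(2\varepsilon),&0\le t\le\varepsilon,\\ \varepsilon/2,&t>\varepsilon,\end{cases}
$$

and define

$$
p_\star(X)=r_{\rm sg}(X)+\eta\Big(\sum_{i,j}\mu(|X_{ij}|)-\frac{n\varepsilon}2\Big). \tag{4}
$$

By (1), the added term is nonnegative on $\mathcal F$ and zero on $\mathcal X$.

**Definition 2.** The class $\mathcal P$ consists of $r_{\rm DC}$, $r_{\rm sg}$, $p_\star$, and all separable penalties $\sum_{i,j}\phi_j(|X_{ij}|)$ in which each $\phi_j$ is differentiable on $(0,\infty)$, $\phi_j(0)=0$, and $\liminf_{t\downarrow0}\phi_j(t)/t>0$.

The class includes the $\ell_1$, $\ell_q^q$ ($0<q<1$), logarithmic, SCAD, and MCP penalties, with arbitrary positive column weights.

## 3. Local Minimizers with Many Unassigned Samples

In this section, we first prove a lower bound linear in $n-K$ for $r_{\rm DC}$, and then a lower bound quadratic in $K$ for all of $\mathcal P$.

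### 3.1 The Largest-$n$ Penalty

**Theorem 1 (Linear lower bound).** *Let $K\ge3$, $n\ge K+4$, and $p=r_{\rm DC}$. There is $X\in\mathcal F$ with*

$$
\nu(X)=2\lfloor(n-K)/4\rfloor
$$

*that is a strict local minimizer of (3) for every $\tau>0$ whenever $A$ has the same column space as $X$. Moreover, given such an $A$ and $\tau_0>0$, all data matrices in a neighborhood of $A$ have, for every $\tau\ge\tau_0$, a local minimizer with at least $\nu(X)$ unassigned samples.*

The reason is that the $n$ largest entries need not lie in distinct rows. A large cluster has small entries, and these are penalized in place of the surplus entries elsewhere.

**Lemma 1.** *Let $X=\operatorname{diag}(B,\mathbf 1_N/\sqrt N)\in\mathcal F$ be block diagonal. Suppose that all nonzero entries of $B$ exceed $1/\sqrt N$ in magnitude and that $\kappa:=\|X\|_0-n<N$. Then there is $c>0$ such that, for all $Y\in\mathcal F$ near $X$,*

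$$
r_{\rm DC}(Y)\ge r_{\rm DC}(X)+c\|Y_{\rm off}\|_1 .
$$

*Proof.* Let $\mathcal I$ index the last $N$ rows. For $Y$ near $X$, its $n$ largest absolute entries are the $n-N+\kappa$ entries on the support of $B$ and $N-\kappa$ of the positive entries $Y_{iK}$, $i\in\mathcal I$. Hence, for some $\mathcal J\subset\mathcal I$ of size $\kappa$,

$$
r_{\rm DC}(Y)=\|Y_{\rm off}\|_1+\sum_{i\in\mathcal J}Y_{iK},\qquad r_{\rm DC}(X)=\frac{\kappa}{\sqrt N}.
$$

Put

$$
w=Y^\top\mathbf 1_n,\qquad \sigma_1=\sum_{i\in\mathcal I,\,j<K}|Y_{ij}|,\qquad \sigma_2=\sum_{i\notin\mathcal I}|Y_{iK}|.
$$

Each column of $B$ has fewer than $N$ nonzero entries, so $|u_j|<\sqrt N=u_K$ for $j<K$. We can therefore fix $\gamma\in[\kappa/N,1)$ such that $|w_j|\le\gamma w_K$ for all $j<K$ and all $Y$ near $X$. Also $0<w_K\le\sqrt N+\sigma_2$, which gives $1/w_K\ge1/\sqrt N-\sigma_2/N$. Using $Yw=\mathbf 1_n$, we obtain

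$$
\sum_{i\in\mathcal J}Y_{iK}
=\sum_{i\in\mathcal J}\frac{1-\sum_{j<K}Y_{ij}w_j}{w_K}
\ge\frac\kappa{\sqrt N}-\gamma(\sigma_1+\sigma_2).
$$

Since $\sigma_1+\sigma_2\le\|Y_{\rm off}\|_1$, the claim holds with $c=1-\gamma$. ∎

*Proof of Theorem 1.* Let $q=\lfloor(n-K)/4\rfloor$ and $N=n-K-2q+2\ge2q+2$. Define

$$
B_0=\begin{bmatrix}1&0\\ \mathbf 1_q&\mathbf 1_q\\ \mathbf 1_q&-\mathbf 1_q\end{bmatrix}
\begin{bmatrix}(2q+1)^{-1/2}&0\\0&(2q)^{-1/2}\end{bmatrix},\qquad
X=\operatorname{diag}\Big(B_0,\ I_{K-3},\ \frac{\mathbf 1_N}{\sqrt N}\Big).
$$

Then $X\in\mathcal F$, $\nu(X)=2q$, and Lemma 1 applies with $\kappa=2q$.

If $A$ has the column space of $X$, then

$$
f_{\rm km}(Y)-f_{\rm km}(X)=\|(I-YY^\top)A\|^2\ge0.
$$

Together with Lemma 1, this shows that $X$ is a local minimizer for every $\tau>0$.

A nearby $Y$ with the same objective value satisfies $Y_{\rm off}=0$ and $Y=XR$, where $R=X^\top Y$ is orthogonal and close to $I_K$. Since $Y_{\rm off}=0$, the matrix $R$ is block diagonal, with one $2\times2$ block and all other blocks scalar. The zero in the first row of $B_0$ forces $R_{12}=0$. Thus $R=I_K$, which proves strictness.

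For the last claim, take a closed ball about $X$ in which these conclusions hold and the nonzero entries of $X$ remain nonzero. On the points of $\mathcal F$ in its boundary, the objective exceeds its value at $X$ by at least some $\gamma_0>0$. By compactness and Lemma 1, $\gamma_0$ can be chosen independently of $\tau\ge\tau_0$. A small change in $A$ changes $f_{\rm km}$ by less than $\gamma_0/2$ on $\mathcal F$. The perturbed objective therefore attains its minimum over the ball at an interior point. ∎

For $K=3$, a suitable dataset consists of $q$ copies of each of $(1,\pm1,0)$, one copy of $(1,0,0)$, and $N$ copies of $(0,0,1)$. Up to order and signs, its left singular vectors are the columns of $X$. Thus the spectral starting point is itself the infeasible local minimizer.

### 3.2 All Penalties in the Class

A *$(v,\rho)$-configuration* is a family of 7-element subsets of $\{1,\ldots,v\}$, called blocks, such that each point lies in exactly $\rho\ge1$ blocks and each pair of points lies in at most one.

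**Theorem 2 (Quadratic lower bound).** *Suppose that a $(v,\rho)$-configuration exists. Let $m=v\rho$, $K>v$, and $n\ge4m+K-v$. Then there is $X\in\mathcal F$ with $\nu(X)=m$ such that every $p\in\mathcal P$ satisfies, for some $c>0$,*

$$
p(Y)\ge p(X)+c\|Y-X\|\quad\text{for all }Y\in\mathcal F\text{ near }X. \tag{5}
$$

*Consequently, for every $A$ and $p\in\mathcal P$, the point $X$ is a strict local minimizer of (3) for all sufficiently large $\tau$. For $A=X$, this holds for all $\tau>0$. If $K$ exceeds an absolute constant and $n\ge K^2$, one can take $m\ge(K-43)^2/6$.*

We use the classical circulant weighing matrix $W$, indexed by $\mathbb Z_7$, with first row

$$
(-1,\ 1,\ 1,\ 0,\ 1,\ 0,\ 0).
$$

It satisfies $W^\top W=WW^\top=4I_7$, and its row and column sums equal $2$. Every nonzero residue is a difference of elements of $\{0,1,2,4\}$ in exactly two ways. Hence the supports of any two rows, or of any two columns, meet in exactly two positions.

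For each block of the configuration, form seven rows that equal $W/(2\sqrt\rho)$ on the columns of that block and vanish elsewhere. Stacking these rows gives $B\in\mathbb R^{m\times v}$ with

$$
B^\top B=I_v,\qquad B^\top\mathbf 1_m=\sqrt\rho\,\mathbf 1_v,\qquad BB^\top\mathbf 1_m=\mathbf 1_m .
$$

This substitution is standard in the theory of Bhaskar Rao designs [11]. The property we need is that the zero pattern determines the resulting point locally.

**Lemma 2 (Rigidity).** *Let $X=\operatorname{diag}(B,C)\in\mathcal F$, where $C$ is a normalized cluster indicator matrix, possibly empty. There is $c>0$ such that $\|Y_{\rm off}\|_1\ge c\|Y-X\|$ for all $Y\in\mathcal F$ near $X$.*

*Proof.* Otherwise, a sequence of normalized differences $(Y-X)/\|Y-X\|$ with $Y\to X$ converges to some $\xi\ne0$ satisfying

$$
\xi_{\rm off}=0,\qquad X^\top\xi+\xi^\top X=0,\qquad \xi u+X\delta=0, \tag{6}
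$$

where $\delta=\xi^\top\mathbf 1_n$.

Fix a block, and let $\Xi$ be $2\sqrt\rho$ times the corresponding $7\times7$ submatrix of $\xi$. No other block contains two of its columns. Hence (6) gives $W^\top\Xi+\Xi^\top W=8\operatorname{diag}(\lambda)$ for some $\lambda\in\mathbb R^7$. The matrix $E=\Xi-W\operatorname{diag}(\lambda)$ then satisfies

$$
W^\top E+E^\top W=0,\qquad EW^\top+WE^\top=0, \tag{7}
$$

where the second identity follows by multiplying the first by $W$ on the left and $W^\top$ on the right.

Write $E_{ij}=W_{ij}\zeta_{ij}$ on the support of $W$. For $i\in\mathbb Z_7$ and $t\in\{1,2,4\}$, the submatrix of $W$ with rows $i,i+t$ and columns $i+t,i+2t$ is $\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$. Applying (7) to these two columns and these two rows yields

$$
\begin{aligned}
\zeta_{i,i+t}+\zeta_{i,i+2t}&=\zeta_{i+t,i+t}+\zeta_{i+t,i+2t},\\
\zeta_{i,i+t}+\zeta_{i+t,i+t}&=\zeta_{i,i+2t}+\zeta_{i+t,i+2t}.
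\end{aligned}
$$

Therefore

$$
\zeta_{i,i+t}=\zeta_{i+t,i+2t},\qquad \zeta_{i,i+2t}=\zeta_{i+t,i+t}.
$$

Since $t$ generates $\mathbb Z_7$, the first equality makes $\zeta_{i,i+t}$ independent of $i$. Since doubling permutes $\{1,2,4\}$, the second equates all three resulting constants with every diagonal entry. Thus $E$ is a multiple of $W$, and (7) gives $E=0$.

On this block we now have $\xi_{ij}=\lambda_jX_{ij}$. Since $W$ is invertible and $u>0$, the last equation of (6) gives $\lambda_j=-\delta_j/u_j$, which does not depend on the block. The same equation gives $\xi_{ij}=-X_{ij}\delta_j/u_j$ on the rows of $C$. Hence $\xi=X\Lambda$ for a diagonal $\Lambda$. The second equation of (6) forces $\Lambda=0$, a contradiction. ∎

*Proof of Theorem 2.* Take

$$
X=\operatorname{diag}\Big(B,\ I_{K-v-1},\ \frac{\mathbf 1_N}{\sqrt N}\Big),\qquad N=n-m-(K-v-1)\ge3m+1 .
$$

Each row of $B$ has four nonzero entries, so $\nu(X)=m$. Put $\Delta=Y-X$. By Lemma 2, inequality (5) follows once we show that, for some $c'>0$,

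$$
p(Y)-p(X)\ge c'\|Y_{\rm off}\|_1-o(\|\Delta\|). \tag{8}
$$

For $r_{\rm DC}$, this is Lemma 1, since $\kappa=3m<N$ and $4\rho<N$.

For a separable penalty, observe that the nonzero entries in each column of $X$ have a common magnitude. The gradient of the terms on the support of $X$ is therefore $X\Lambda$ for a diagonal $\Lambda$. By (2), these terms change by $o(\|\Delta\|)$. The other terms contribute at least $c'\|Y_{\rm off}\|_1$, which proves (8). In particular,

$$
\|Y\|_1-\|X\|_1=\|Y_{\rm off}\|_1+\mathcal O(\|\Delta\|^2).
$$

For $r_{\rm sg}$, define the symmetric matrix $S_{jk}=\min\{u_j,u_k\}$, and note that $1\le u_j\le\sqrt n$. The nonzero entries of row $i$ lie in columns sharing a value $u_j=\bar u_i$, and they sum to $1/\bar u_i$. Thus

$$
(XS)_{ik}=\min\{\bar u_i,u_k\}/\bar u_i\in[n^{-1/2},1],
$$

and this entry equals $1$ on the support of $X$. Since $Y^\top\mathbf 1_n>0$ near $X$, equation (2) gives

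$$
\begin{aligned}
\|Y^\top\mathbf 1_n\|_1-\|u\|_1
&=\langle\mathbf 1_n\mathbf 1_K^\top-XS,\Delta\rangle+\mathcal O(\|\Delta\|^2)\\
&\le(1-n^{-1/2})\|Y_{\rm off}\|_1+\mathcal O(\|\Delta\|^2).
\end{aligned}
$$

This proves (8) for $r_{\rm sg}$. It also holds for $p_\star$, which is the sum of $r_{\rm sg}$, a separable penalty, and a constant.

The claims about (3) follow from (5), because $f_{\rm km}$ is Lipschitz on $\mathcal F$ and is minimized at $X$ when $A=X$.

Finally, Wilson's theorem [12] provides, for every sufficiently large $v\equiv1\pmod{42}$, a family of 7-element blocks that covers each pair exactly once. This is a $(v,(v-1)/6)$-configuration. Choose such a $v$ with $K-42\le v<K$. Then $m=v(v-1)/6\ge(K-43)^2/6$ and $4m+K-v\le K^2$. ∎

The large cluster was needed only for $r_{\rm DC}$. For every other $p\in\mathcal P$, the proof applies to $X=B$ with $(n,K)=(m,v)$, and then *no sample is assigned*. Explicit examples with $K=49$ and $n=49\rho$, $1\le\rho\le8$, come from $\rho$ parallel classes of lines in $\mathbb Z_7^2$.

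## 4. Guarantees for the Proposed Penalty

In this section, we show that $p_\star$ is globally exact and attains the order of the bound in Theorem 2.

### 4.1 Global Minimizers

Let $D_A=\max_{i,i'}\|a_i-a_{i'}\|$, so that $D_A^2\le2\|A\|_2^2$.

**Theorem 3 (Global exactness).** *If $p=p_\star$ and $\tau>\sqrt n\,D_A^2$, then the global minimizers of (3) are exactly the minimizers of $f_{\rm km}$ over $\mathcal X$.*

*Proof.* Let $f^*=\min_{\mathcal X}f_{\rm km}$ and

$$
J(Y)=\tfrac12\sum_{i,i'}(YY^\top)_{ii'}\|a_i-a_{i'}\|^2.
$$

For $X\in\mathcal F$, we have $J(X)=\|A\|^2+f_{\rm km}(X)$. Let $|X|$ be the entrywise absolute value, $l_j=\|x_j\|_1$, and $b_j=A^\top|x_j|/l_j$. Since $\sum_jl_j|X_{ij}|\ge\sum_ju_jX_{ij}=1$,

$$
J(|X|)=\sum_{i,j}l_j|X_{ij}|\,\|a_i-b_j\|^2\ge\sum_i\min_j\|a_i-b_j\|^2\ge\|A\|^2+f^*.
$$

The last inequality holds because no set of $K$ centers has cost below the optimal K-means cost.

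The matrix $|X||X|^\top-XX^\top$ is entrywise nonnegative, and its entries sum to $\sum_j(l_j^2-u_j^2)\le2\sqrt n\,r_{\rm sg}(X)$. Hence $J(|X|)-J(X)\le\sqrt nD_A^2\,r_{\rm sg}(X)$, and so

$$
f_{\rm km}(X)+\tau p_\star(X)\ge f^*+(\tau-\sqrt nD_A^2)\,r_{\rm sg}(X).
$$

The result follows since $p_\star=0$ on $\mathcal X$ and $r_{\rm sg}>0$ on $\mathcal F\setminus\mathcal X$. ∎

### 4.2 Local Minimizers

**Theorem 4 (Quadratic upper bound).** *Let $n\ge K\ge2$, let $A$ be arbitrary, and let $X$ be a local minimizer of (3).*

*(i) If $p=p_\star$ and $\tau>16n^{7/2}\|A\|_2^2$, then $\nu(X)<K(K+1)/2$.*

*(ii) If $p=\|\cdot\|_1$ and $\tau>0$, then fewer than $K(K+1)/2$ rows $i$ satisfy*

$$
\max_{j\ne k}|X_{ij}X_{ik}|>16\|A\|_2^4/\tau^2 .
$$

We treat both cases together. Up to a constant, the penalty is

$$
\|X\|_1-\theta\|X^\top\mathbf 1_n\|_1+\theta\eta\sum_{i,j}\mu(|X_{ij}|),
$$

with $\theta=1$ in (i) and $\theta=0$ in (ii). After changing column signs, we may assume that $u\ge0$. Let $\mathcal G$ be the box of matrices $G$ with

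$$
G_{ij}=\operatorname{sgn}(X_{ij})\big(1+\theta\eta\mu'(|X_{ij}|)\big)\ \text{ if }X_{ij}\ne0,\qquad
|G_{ij}|\le1+\theta\eta\ \text{ if }X_{ij}=0,
$$

and put $M(G)=X^\top(G-\theta\mathbf 1_n\mathbf 1_K^\top)$.

The first lemma uses a dimension count in the spirit of Pataki's rank bound [13]: enough unassigned rows can be moved together within their supports.

**Lemma 3.** *Let $\mathcal R$ be a set of at least $K(K+1)/2$ rows. For each $i\in\mathcal R$, let $z_i\in\mathbb R^K$ vanish outside the support of row $i$ and satisfy $u^\top z_i=0$. Then there are $G\in\mathcal G$ and $i\in\mathcal R$ such that $M=M(G)$ is symmetric and*

$$
z_i^\top Mz_i+\frac{\theta\eta}{\varepsilon}\sum_{k:\,|X_{ik}|<\varepsilon}z_{ik}^2\le\frac{2\|A\|_2^2}{\tau}\|z_i\|^2. \tag{9}
$$

*Proof.* Let $\xi$ have rows $t_iz_i^\top$ for $i\in\mathcal R$ and zero rows otherwise. Then $\xi u=0$ and $\xi_{\rm off}=0$. The matrix $X^\top\xi+\xi^\top X$ lies in the space of symmetric $S$ with $u^\top Su=0$, whose dimension is $K(K+1)/2-1$. We can therefore choose $t\ne0$ so that it vanishes.

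Put $Z=\xi^\top\xi=\sum_it_i^2z_iz_i^\top$. For any skew-symmetric $\Omega$, consider

$$
Y(s)=(X+s\xi)(I+s^2Z)^{-1/2}e^{s^2\Omega}=X+s\xi+s^2X(\Omega-Z/2)+\mathcal O(|s|^3).
$$

Its columns are orthonormal and their span contains $(X+s\xi)u=\mathbf 1_n$. Hence $Y(s)\in\mathcal F$.

We bound the objective along this curve from above, using three facts.

- The coefficient of $s^2$ in $f_{\rm km}(Y(s))$ is $\langle X^\top AA^\top X,Z\rangle-\|A^\top\xi\|^2$, which is at most $\|A\|_2^2\operatorname{tr}Z$.
- We have $-\|Y^\top\mathbf 1_n\|_1\le-\langle\mathbf 1_n\mathbf 1_K^\top,Y\rangle$, with equality at $X$.
- The function $\mu$ is quadratic near each point of $(0,\varepsilon)$. At all other points, including $0$, concavity bounds it by its tangent line.

Entries outside the support of $X$ have no term of order $s$. Averaging the objective at $Y(s)$ and $Y(-s)$ therefore cancels all terms of order $s$. Dividing by $s^2$ and letting $s\to0$, local minimality gives

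$$
0\le\frac{\|A\|_2^2}{\tau}\operatorname{tr}Z+\max_{G\in\mathcal G}\langle M(G),\Omega-Z/2\rangle-\frac{\theta\eta}{2\varepsilon}\sum_{|X_{ik}|<\varepsilon}\xi_{ik}^2 .
$$

This holds for every skew-symmetric $\Omega$. By linear programming duality, we may interchange the infimum over $\Omega$ and the maximum over the box $\mathcal G$. The infimum is $-\infty$ unless $M(G)$ is symmetric. Thus some symmetric $M=M(G)$ satisfies

$$
\langle M,Z\rangle+\frac{\theta\eta}\varepsilon\sum_{|X_{ik}|<\varepsilon}\xi_{ik}^2\le\frac{2\|A\|_2^2}\tau\operatorname{tr}Z .
$$

This is the sum of the inequalities (9) with weights $t_i^2$, so at least one of them holds. ∎

The second lemma bounds the left side of (9) from below. It rests on the fact that two overlapping orthogonal columns must have opposite signs in some row.

**Lemma 4.** *Let $G\in\mathcal G$ be such that $M=M(G)$ is symmetric. Let $j\ne k$ satisfy $u_j\ge u_k$, and choose $\alpha\in[0,1]$ with $\alpha u_j=u_k$. Put $z=e_k-\alpha e_j$ and $\omega=\max_i|X_{ij}X_{ik}|$. Then $u^\top z=0$, $\|z\|^2\le2$, and*

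$$
z^\top Mz\ge\begin{cases}\sqrt\omega,&\theta=0,\\ \sqrt\omega/n-\varepsilon,&\theta=1.\end{cases}
$$

*Proof.* The first two claims are immediate. Let $\mathcal N=\{i\mid X_{ij}X_{ik}<0\}$ and

$$
c_j=\sum_{i\in\mathcal N}|X_{ij}|,\qquad c_k=\sum_{i\in\mathcal N}|X_{ik}|.
$$

By orthogonality, the numbers $|X_{ij}X_{ik}|$ have the same sum over $\mathcal N$ as over its complement. This sum is at least $\omega$. Hence $c_jc_k\ge\omega$, and so $c_j+c_k\ge2\sqrt\omega$.

Consider

$$
P:=M_{jj}-M_{jk}=\sum_iX_{ij}(G_{ij}-G_{ik}).
$$

Each term is at least $-\theta\eta|X_{ij}|$, and each term with $i\in\mathcal N$ is at least $2|X_{ij}|$. Since $\|x_j\|_1\le\sqrt n$ and $2\eta\sqrt n=\varepsilon$, we get $P\ge2c_j-\theta\varepsilon/2$. Likewise, $Q:=M_{kk}-M_{kj}\ge2c_k-\theta\varepsilon/2$. Moreover,

$$
M_{kk}\ge\|x_k\|_1-\theta u_k\ge\max\{1-\theta u_k,0\}.
$$

The symmetry of $M$ and the inequality $\alpha(2-\alpha)\ge\alpha^2$ now give

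$$
\begin{aligned}
z^\top Mz&=\alpha^2P+\alpha(2-\alpha)Q+(1-\alpha)^2M_{kk}\\
&\ge4\alpha^2\sqrt\omega+(1-\alpha)^2\max\{1-\theta u_k,0\}-\theta\varepsilon .
\end{aligned}
$$

The rows of $X$ have norm at most one, so $1\ge\sqrt{2\omega}$. We also have $4\alpha^2+\beta(1-\alpha)^2\ge4\beta/(4+\beta)$ for $\beta>0$. There are three cases.

- If $\theta=0$, taking $\beta=\sqrt2$ gives $z^\top Mz\ge\sqrt\omega$.
- If $\theta=1$ and $u_k<1/2$, taking $\beta=1/\sqrt2$ gives $z^\top Mz\ge\sqrt\omega/2-\varepsilon\ge\sqrt\omega/n-\varepsilon$.
- If $\theta=1$ and $u_k\ge1/2$, then $\alpha\ge1/(2\sqrt n)$, so $4\alpha^2\sqrt\omega\ge\sqrt\omega/n$. ∎

*Proof of Theorem 4.* (i) Suppose that at least $K(K+1)/2$ samples are unassigned. For each such row $i$, choose $j_1$ satisfying (1) and $j_2\ne j_1$ with $X_{ij_2}\ne0$. Let $z_i$ be the vector of Lemma 4 for these two columns, ordered by their entries in $u$. This choice does not depend on $G$. The magnitude of $z_{ij_2}$ is either $1$ or $u_{j_1}/u_{j_2}$, so it is at least $n^{-3/2}$.

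We claim that the left side of (9) is at least $\varepsilon$ for every symmetric $M(G)$.

- If $|X_{ij_2}|\ge\varepsilon$, then $\sqrt\omega/n\ge\sqrt{\varepsilon n^{-3/2}}/n=2\varepsilon$, and Lemma 4 proves the claim.
- If $|X_{ij_2}|<\varepsilon$, the second term on the left of (9) is at least $(\eta/\varepsilon)n^{-3}=2\varepsilon$. The first is at least $-\varepsilon$ by Lemma 4.

The right side of (9) is at most $4\|A\|_2^2/\tau<\varepsilon$. This contradicts Lemma 3.

(ii) For each row satisfying the stated inequality, apply Lemma 4 to a pair of columns attaining the maximum. It gives $z_i^\top Mz_i\ge\sqrt\omega>4\|A\|_2^2/\tau$ for every symmetric $M(G)$, so (9) fails. By Lemma 3, there are fewer than $K(K+1)/2$ such rows. ∎

The use of concavity to exclude small nonzero entries in (i) follows an idea from [14]. We have not optimized the threshold in (i).

Part (ii) permits a direct comparison between the models of [2] and [3]. Every row of a matrix in $\mathcal F$ has norm at least $1/\sqrt n$, so its largest magnitude is at least $1/\sqrt{nK}$. Take $\tau>8K^2\sqrt n\|A\|_2^2$, as in [3]. At any local minimizer of the $\ell_1$ model, outside fewer than $K(K+1)/2$ rows, the second largest magnitude in a row is at most $1/(4K^3)$ times the largest. At the local minimizer of the $r_{\rm DC}$ model in Theorem 1, this ratio is $\sqrt{2q/(2q+1)}$ in $2q$ rows.

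### 4.3 Application of RADA-DC

Up to a constant, $\tau p_\star=h-g$ with

$$
h(X)=\tau(1+\eta)\|X\|_1,\qquad
g(X)=\tau\|X^\top\mathbf 1_n\|_1+\tau\eta\sum_{i,j}\big(|X_{ij}|-\mu(|X_{ij}|)\big).
$$

The summands in $g$ are Huber functions, so $h$ and $g$ are convex and Lipschitz. The proximal mapping of $h$ is soft thresholding. A subgradient of $g$ has entries

$$
\tau\operatorname{sgn}(u_j)+\tau\eta\operatorname{sgn}(X_{ij})\min\{|X_{ij}|/\varepsilon,1\}.
$$

The new model therefore satisfies [3, Assumption 1], and the RADA-DC algorithm of [3] applies to it. That algorithm is only guaranteed to find approximate critical points, whereas Theorem 4 concerns local minimizers. Theorem 4 also does not bound their K-means cost.

In summary, the global exactness result of [3] does not extend to local minimizers when $K\ge3$ and $n\ge K+4$, and the number of unassigned samples can grow linearly with $n$. For $n\ge K^2$, large $K$, and large penalty parameters, the best worst-case number achievable within $\mathcal P$ lies between $K^2/6-\mathcal O(K)$ and $K(K+1)/2-1$. The upper bound is guaranteed by the globally exact penalty (4).
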